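# Randomly Initialized Recurrent Networks Acquire Only the Robust Attractors Their Training Data Induce

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network fitted to data from one basin of attraction defines dynamics on the whole state space. Whether it generalizes out of domain depends on which other attractors it then has. Experiments by Göring et al. (2024) point to a bias toward monostability. We prove such a bias for large Gaussian networks, before and after training. Let a network of $n$ units be fitted to $d$ observed transitions by gradient descent. With probability at least $1-e^{-cn}$, it has no more robust attractors than an explicit $(d+1)$-dimensional map computed from the data. Here an attractor is robust if it withstands perturbations of a fixed, arbitrarily small size per unit. The theorem covers all initial states, attractors of every type, and every gain. Without data, it shows that any two states of a random tanh network can be steered to a common point by arbitrarily small perturbations, in a number of steps independent of $n$. Such networks are therefore monostable in the robust sense even when they are chaotic. The proof joins two trajectories by exchanging their futures in an auxiliary network and resampling a path around the exchange.

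## 1. Introduction

A model of a neural circuit, an ecosystem or the climate should say which long-term regimes the system can sustain. Dynamical systems reconstruction (DSR) seeks such models in time series, often by training a recurrent neural network (RNN). Recordings usually come from a single basin of attraction. Out-of-domain generalization (OODG) then depends on attractors that the training loss never sees.

**Current state of OODG in DSR.** Göring et al. (2024) formalized this problem. They proved that one trajectory can identify a system from a known finite library, whereas an entire basin cannot identify a general $C^1$ system. For parameterized models they introduced the *learnability distribution*, the law of the out-of-domain error among models that fit the training data. Numerically, they found that RNNs tend to be monostable at initialization and lose a second attractor when retrained on one basin. Larger initial gains gave more complex limit sets, which could mean either more attractors or more complicated ones. Later work treats identifiability (Shumaylov et al., 2025; Boullé et al., 2026) and extrapolation across bifurcations (Trede et al., 2026).

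**An open problem: the attractors of a fitted network.** These results do not say which attractors a network has when the data leave it undetermined. That question concerns all initial states and unbounded times. An attractor may have an exponentially small basin, so that no simulation finds it. It may also be chaotic, so that counting equilibria misses it.

**Current approaches toward the attractors of random networks.** Dynamical mean-field theory describes trajectories started independently of the weights (Sompolinsky et al., 1988; Molgedey et al., 1992). Ben Arous & Guionnet (1995) and Moynot & Samuelides (2002) made it rigorous on finite time intervals. Hertz et al. (1987) argued that noisy asymmetric networks have no glassy phase. Symmetric couplings, in contrast, produce exponentially deep traps (Sellke, 2025). Wainrib & Touboul (2013) counted equilibria. Closest to our setting, Mastrogiuseppe & Ostojic (2018, 2019) derived low-dimensional mean-field equations for random networks with a low-rank or trained component, by the methods of statistical physics.

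Mean-field equations describe statistics. Even where they are exact, they cannot count attractors, because many distinct attractors can share the same statistics. We therefore ask whether a network can have more robust attractors than its mean-field equations. We prove that it cannot. To our knowledge, this is the first dimension-free bound on the number of robust attractors of a random or trained network in the chaotic regime.

## 2. Dynamical Systems Background

### 2.1 Chains and Robust Attractors

We count attractors through trapping regions, in the spirit of Conley (1978).

**Definition 2.1.** Let $F$ map a metric space to itself.

- An *$\varepsilon$-chain* of length $T$ is a sequence $x_0,\dots,x_T$ with $\operatorname{dist}(x_{t+1},F(x_t))\le\varepsilon$.
- Two states *$(\varepsilon,T)$-merge* if they start $\varepsilon$-chains of lengths at most $T$ with the same endpoint.
- An *$\varepsilon$-trap* is a nonempty set that no $\varepsilon$-chain can leave.
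- $N_\varepsilon(F)$ is the largest number of pairwise disjoint $\varepsilon$-traps.

We call $N_\varepsilon(F)$ the number of $\varepsilon$-robust attractors. It counts the regimes that stay separate under noise, inputs or model errors of size $\varepsilon$. If a continuous map of $\mathbb R^n$ has $k$ disjoint compact asymptotically stable sets, of any type, then $N_\varepsilon(F)\ge k$ for small $\varepsilon$. States in disjoint $\varepsilon$-traps never merge.

### 2.2 Recurrent Networks

For states $x\in\mathbb R^n$ we use $\langle x,x'\rangle=\frac1n\sum_ix_ix_i'$ and $\|x\|^2=\langle x,x\rangle$, so $\varepsilon$ is a size per unit. The Euclidean norm is written $|\cdot|$. We study
$$x\mapsto W\phi(x)+b,$$
where $\phi:\mathbb R\to[-1,1]$ is nonconstant, $1$-Lipschitz and applied coordinatewise. At initialization, $W_{ij}\sim\mathcal N(0,g^2/n)$ and $b_i\sim\mathcal N(0,\beta^2)$ independently, with gain $g>0$ and $\beta\ge0$. Equivalently, the network is $x\mapsto J\psi(x)$, where $J$ is an $n\times(n+1)$ standard Gaussian matrix and
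$$\psi(x)=\big(g\phi(x)/\sqrt n,\ \beta\big),\qquad|\psi(x)|\le\Gamma:=\sqrt{g^2+\beta^2}.$$

## 3. A Framework for the Attractors of Trained Networks

### 3.1 The Law of the Trained Network

The data are $d\ge0$ transitions $x^a\mapsto y^a$, independent of $J$. Let $U$ have columns $\psi(x^a)$ and let $Y$ have columns $y^a$. Put
$$K=U^\top U,\qquad P=I-UK^{-1}U^\top.$$
The data are *$B$-admissible* if $K\succeq I/B$ and the coordinates of each $x^a$ and $y^a$ have empirical fourth moment at most $B$. Nothing else is assumed about the system that produced them.

Train the weights $J$ on the one-step loss $\sum_a|J\psi(x^a)-y^a|^2$. This is a linear least-squares problem, so gradient descent with a small step size converges to $YK^{-1}U^\top+JP$, where $J$ is the initial value. The trained network is
$$F(x)=Y\alpha(x)+JP\psi(x),\qquad\alpha(x)=K^{-1}U^\top\psi(x).\tag{1}$$
Since $JU$ and $JP$ are independent, (1) is also the law of the initial network conditioned on zero training error. It thus gives the learnability distribution of Göring et al. for a finite training set, with Gaussian weight in place of volume. For $d=0$ it is the untrained network.

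### 3.2 The Reduced Map

Let $r(x)=|P\psi(x)|$. The *order parameter* $\theta(x)=(\alpha(x),r(x))$ records the part of $\psi(x)$ explained by the data and the size of the remainder. It lies in the compact convex set
$$Q=\{\alpha\in\mathbb R^d:|\alpha|\le\sqrt B\,\Gamma\}\times[0,\Gamma].$$

**Definition 3.1.** The *reduced map* $\Theta:Q\to Q$ is
$$\Theta(\alpha,r)=\mathbb E\,\theta(Y\alpha+rZ),\qquad Z\sim\mathcal N(0,I_n).$$

This is the analogue for (1) of the equations of Mastrogiuseppe & Ostojic. It depends on the data but not on $J$. The formula makes sense for all $r\ge0$. Both $\theta$ and $\Theta$ have Lipschitz constants bounded in terms of $g,d,B$.

## 4. Results

### 4.1 Trained Networks: The Reduced Map Bounds Multistability

**Theorem 4.1.** *Fix $\phi,g,\beta,d,B$. There is a constant $C$ such that for every $\varepsilon\in(0,1]$ there are $c>0$, $T$ and $n_0$ with the following property. For all $n\ge n_0$ and all $B$-admissible data, with probability at least $1-e^{-cn}$, among any $N_\varepsilon(\Theta)+1$ states of the trained network there are two that $(C\varepsilon,T)$-merge. In particular,*
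$$N_{C\varepsilon}(F)\le N_\varepsilon(\Theta)\le(C/\varepsilon)^{d+1}.$$

*Proof.* See Appx. B.5. ∎

The states may be chosen with full knowledge of the weights. There is no stability assumption, and both $F$ and $\Theta$ may be chaotic. After enlarging $C$, the conclusion holds simultaneously for all $W$ within operator-norm distance $\varepsilon$ of the trained matrix.

The bound is not a limit of the architecture, which contains networks of bounded operator norm with arbitrarily many $\frac12$-robust attractors (Appx. A).

### 4.2 Untrained Networks: Monostability at Every Gain

**Theorem 4.2.** *Suppose that, on each half-line, $|\phi(u)|$ is nondecreasing and $|\phi(u)/u|$ is nonincreasing in $|u|$. For all $g>0$, $\beta\ge0$ and $\varepsilon>0$ there are $c>0$ and $T$ such that, for large $n$, with probability at least $1-e^{-cn}$, every two states of the untrained network $(\varepsilon,T)$-merge. In particular, $N_\varepsilon(F)=1$.*

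*Proof.* See Appx. B.6. ∎

The hypothesis holds for tanh, hard tanh and the clipped ReLU $\min(\max(u,0),1)$. Raising the gain of a large network can therefore make its dynamics more complex, but it does not create a second robust attractor. The order $n$ in the exponent cannot be improved in general (Appx. A).

### 4.3 Consequences for OODG

The robust attractors of a trained network are also restricted in their location.

**Theorem 4.3.** *Fix $\phi,g,\beta,d,B$ and $\varepsilon>0$. There is $c>0$ such that the following holds for large $n$ and all $B$-admissible data. Let $p$ be a fixed vector with $\|p\|=1$, empirical fourth moment at most $B$, and $\langle p,y^a\rangle=0$ for all $a$. With probability at least $1-e^{-cn}$, every $\varepsilon$-trap of $F$ meets the hyperplane $p^\perp$.*

*Proof.* See Appx. B.6. ∎

Suppose an unobserved regime of the true system keeps $\langle p,x\rangle$ positive, for a direction $p$ absent from the data. Among the networks that fit the data perfectly, only an exponentially small fraction have any robust attractor in that half-space.

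### 4.4 Why Trajectories Merge

The proof first steers each initial state, using weak noise, to a stretch of trajectory that has Gaussian statistics and follows a prescribed periodic chain of $\Theta$. If there are more initial states than such chains, two stretches have the same statistics.

The main step is to connect these two stretches. Consider two typical trajectories of an auxiliary network. Exchanging their futures at one time preserves their statistics and changes the conditional law of the weights by a rank-one term. Now resample one original trajectory between fixed endpoints. Its final state carries only $O(n)$ nats about the path, so for most exchange times the new path is almost orthogonal to the rank-one term. It is then a chain of the modified network too, and there it leads from one trajectory to the other.

Finally, the network we started with differs from the modified one essentially by a matrix of bounded Frobenius norm, on the scale of $W$. Such a matrix can destroy only boundedly many of these connections, and we construct more than that.

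## 5. Discussion

For the networks studied here, robust multistability has to be induced by the data. An unobserved attractor can appear, for example as the mirror image of an observed one, but the total is bounded by a map that can be computed before training. A larger gain alone does not give a multistable prior. Initializations meant to encourage multistability need additional structure, such as correlated weights or bistable units.

The results have limits. They concern large state dimension, a fixed number of transitions, and one-step training. They do not cover leak terms or the low-dimensional piecewise-linear networks in the experiments of Göring et al. Attractors whose robustness vanishes as $n\to\infty$ are not counted. We do not prove a matching lower bound on $N_\varepsilon(F)$, and the constants $c$ and $T$ are not explicit.

## A. Further Details on Section 4

Let $\phi$ be hard tanh, $\beta=0$, $s\in\{\pm1\}^n$ and $A>1$. If $\|x-As\|\le1$, then $\phi(x)-s$ is bounded by $2$ and vanishes outside a fraction $(A-1)^{-2}$ of the units.

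**Networks with many robust attractors.** Let $2^k$ divide $n$, and let $s^1,\dots,s^k$ take every sign pattern equally often. Vectors of norm one in their span have fourth moment at most $3$. Let $W$ be $50$ times the orthogonal projection onto this span. For $\|x-50s^a\|\le1$, Hölder's inequality gives
$$\|W\phi(x)-50s^a\|\le50\cdot3^{1/4}\cdot2\cdot49^{-3/2}<\tfrac12.$$
The unit balls around the $2k$ points $\pm50s^a$ are therefore disjoint $\frac12$-traps.

**The exponential rate.** Train on the single equilibrium $x^1=y^1=As$. If $\|JP\|_{\rm op}\le3\sqrt n$ and $\|x-As\|\le1$, then
$$\|F(x)-As\|\le\frac{2A}{(A-1)^2}+\frac{6g}{A-1}\le\frac12$$
for large $A$. As $F$ is odd, $N_{1/2}(F)\ge2$. The untrained network differs from $F$ by at most $\|J\psi(As)-As\|$. This is at most $\frac14$ with probability $e^{-O(n)}$, independently of $JP$. So the untrained network has $N_{1/4}\ge2$ with probability at least $e^{-O(n)}$.

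## B. Proofs

The proof of Theorem 4.1 has four parts.

1. Lemmas B.1–B.3 provide Gaussian estimates.
2. Lemma B.4 finds Gaussian stretches on trajectories from arbitrary initial states.
3. Lemma B.5 constructs paths that avoid an exchange.
4. Appx. B.5 transfers one of these paths to the given network.

We use Gaussian concentration for Lipschitz functions and the Donsker–Varadhan formula
$$\mathrm{KL}(\nu\|\gamma)=\sup_u\Big\{\int u\,d\nu-\log\int e^u\,d\gamma\Big\},$$
where $u$ is bounded and continuous. We also use Talagrand's (1996) inequality: if $\gamma$ is Gaussian with covariance $\preceq I$, then $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

Constants $C,C_1$ depend only on $\phi,g,\beta,d,B$. Constants $C'$ may also depend on $\varepsilon$. The event $\|J\|_{\rm op}\le3\sqrt n$ fails with exponentially small probability, and on it $\|Jv\|\le3|v|$.

### B.1 Reductions

**A truncated norm.** Put $\|x\|_*=\|\min(|x|,1)\|$, with the minimum taken coordinatewise. It satisfies the triangle inequality, and $|\psi(x)-\psi(x')|\le2g\|x-x'\|_*$. Hence $\|F(x)-F(x')\|\le C\|x-x'\|_*$.

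If $\|x_{t+1}-F(x_t)\|_*\le C\varepsilon$ for $t<s$, then $x_0,F(x_0),\dots,F(x_s)$ is a $C\varepsilon$-chain, with a larger $C$. So it suffices to merge states in the truncated norm.

**A finite model of $\Theta$.** Fix an $\varepsilon$-net $G\subset Q$ with $|G|\le(C/\varepsilon)^{d+1}$. Every $\varepsilon$-trap of $\Theta$ meets $G$, so $N_\varepsilon(\Theta)\le|G|$.

Draw an edge $\hat\theta\to\hat\theta'$ in $G$ when $|\hat\theta'-\Theta(\hat\theta)|\le(\operatorname{Lip}\Theta+2)\varepsilon$. Let $N$ be the number of strongly connected components that no edge leaves. For each such component, the points of $Q$ whose nearest grid point belongs to it form an $\varepsilon$-trap. Ties are broken by a fixed rule, so these traps are disjoint and $N\le N_\varepsilon(\Theta)$.

Choose one simple cycle in each of these components. Send every other vertex one step along a shortest path to the chosen cycles. This defines a map $\pi:G\to G$ with exactly $N$ cycles and $|\pi-\Theta|\le C\varepsilon$ on $G$.

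**Finitely many types.** The *type* of unit $i$ is $\omega_i=(x_i^a,y_i^a)_{a\le d}$. By the fourth-moment bound, truncating and rounding the data changes each vector by an arbitrarily small amount and puts the types in a finite set independent of $n$. Do this so finely that $K\succeq I/(2B)$ and $\theta,\Theta,F$ change uniformly by at most $\varepsilon$. From now on these symbols refer to the rounded data, and $\pi$ is unchanged.

**The standing assumption.** Suppose Theorem 4.1 fails for the constant $C$ that the proof produces. Then, along a sequence $n\to\infty$, there are data, times $T_n\to\infty$, and events $E_n\subset\{\|J\|_{\rm op}\le3\sqrt n\}$ determined by $J$, with
$$\mathbb P(E_n)\ge e^{-o(n)},$$
on which some $N+1$ states contain no pair that $(C\varepsilon,T_n)$-merges. Failure to merge is an open condition. We may therefore choose these states rational and measurable in $J$.

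Pass to a subsequence along which $\pi$ is fixed and the type frequencies converge to a law $\mu$. Removing an exponentially unlikely event preserves a probability bound $e^{-o(n)}$. By diagonalization we may remove countably many such events, each from some $n$ onward.

**Limits of empirical laws.** For a family $z=(z_e)$ of vectors in $\mathbb R^n$, let $\mathrm{emp}(z)$ be the law of $(\omega_i,(z_{e,i})_e)$ for a uniformly random unit $i$. Laws carry the weak topology.

For a limit law $\nu$, define $\psi(X)=(g\phi(X),\beta)$ in $\mathcal H=L^2(\nu)\oplus\mathbb R$, and define $P$ and $\theta$ as in Sect. 3. Inner products of such vectors, before or after applying $P$, depend continuously on the law. For empirical laws they equal the finite-$n$ inner products. In particular, $\Theta$ converges to
$$\Theta_\infty(\alpha,r)=\theta(\alpha\cdot y+rZ),$$
where $Z$ is a standard Gaussian independent of $\omega\sim\mu$.

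**Steering.** Choose $C_1$ so that every $\theta(x)$ is within $C_1\varepsilon$ of $G$ and
$$\big|\pi(\hat\theta)-\Theta_\infty\big(\hat\alpha,\sqrt{\hat r^2+\varepsilon^2}\big)\big|<C_1\varepsilon\qquad\text{for all }\hat\theta=(\hat\alpha,\hat r)\in G.\tag{2}$$
Let $r_0^2$ be the minimum of $g^2\operatorname{Var}\phi(\hat\alpha\cdot y+\sqrt vZ)$ over grid points, fixed types and $v\in[\varepsilon^2,\varepsilon^2+\Gamma^2]$. It is positive because $\phi$ is nonconstant. Put $\Lambda=1+\Gamma/r_0$.

Given *targets* $\hat\theta_t=(\hat\alpha_t,\hat r_t)\in G$, consider
$$x_t=Y\hat\alpha_t+z_t,\qquad f_t=\lambda_tP\psi(x_t),\qquad z_{t+1}=Jf_t+\varepsilon\xi_{t+1}.\tag{3}$$
Here the $\xi_t$ are independent standard Gaussian vectors and $\lambda_t=\min(\Lambda,\hat r_{t+1}/r(x_t))$, with $\lambda_t=\Lambda$ if $r(x_t)=0$.

The *feature* $f_t$ is the projection of $\Lambda P\psi(x_t)$ onto the ball of radius $\hat r_{t+1}$. So $|f_t|\le\Gamma$, and for fixed targets $f_t$ is Lipschitz in $z_t$ for $\|\cdot\|_*$. Moreover $|f_t-P\psi(x_t)|\le|\hat r_{t+1}-r(x_t)|$. Hence
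$$|\hat\theta_{t+1}-\theta(x_t)|\le C_1\varepsilon\quad\Longrightarrow\quad\|Y\hat\alpha_{t+1}+Jf_t-F(x_t)\|\le C\varepsilon.\tag{4}$$

We choose the targets in two ways.

- In a *cyclic trajectory*, they are fixed in advance and run along a cycle of $\pi$.
- In a *controlled trajectory*, $\hat\theta_{t+1}=\pi(\hat\theta_t)$ if this point is within $C_1\varepsilon$ of $\theta(x_t)$. Otherwise $\hat\theta_{t+1}$ is the grid point nearest to $\theta(x_t)$.

The controlled trajectory from a state $x$ begins at $x_0=F(x)+\varepsilon\xi_0$, with an arbitrary fixed target. By (4), it is a $C\varepsilon$-chain as long as $\|\xi_t\|\le2$.

Several trajectories share $J$ and have independent noises. We index them by $e=(j,t)$ and write $e+s=(j,t+s)$. Finally, $\rho_s$ denotes the density of $\mathcal N(0,s^2I_n)$. Completing the square gives
$$\rho_\varepsilon(z-m)\le e^{C'n}\rho_{2\varepsilon}(z)\qquad\text{whenever }\|m\|\le C.\tag{5}$$

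### B.2 Gaussian Estimates

The first lemma adapts the averaging over weights used by Ben Arous & Guionnet (1995) and Moynot & Samuelides (2002). It allows cyclic dependence between the vectors.

**Lemma B.1.** *Let $I$ be finite and $s_e>0$ for $e\in I$. Let $h_e(z)\in\mathbb R^{n+1}$ be uniformly bounded measurable functions of $z\in(\mathbb R^n)^I$. Put*
$$w_J(z)=\prod_e\rho_{s_e}(z_e-Jh_e(z)),\qquad\Sigma(z)_{ee'}=s_e^2\delta_{ee'}+h_e(z)\cdot h_{e'}(z).$$
*Let $B_n$ be Borel sets on which the $\|z_e\|$ are uniformly bounded, with $\mathbb E\int_{B_n}w_J\ge e^{-an-o(n)}$. Then there are $z^n\in B_n$ such that, along a subsequence, $(\mathrm{emp}(z^n),\Sigma(z^n))\to(\nu,\Sigma)$ and*
$$\mathrm{KL}\big(\nu\,\|\,\mu\otimes\mathcal N(0,\Sigma)\big)\le a.$$

*Proof.* For fixed $z$, the mean $\mathbb Ew_J(z)$ is the product over units $i$ of the $\mathcal N(0,\Sigma(z))$ density at $(z_{e,i})_e$.

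Suppose a pair $(\nu,\Sigma)$ has divergence greater than $a$. Choose a test function $u$ witnessing this in the Donsker–Varadhan formula. For small $\eta>0$ and $\Sigma'$ close to $\Sigma$, the density of $\mathcal N(0,\Sigma')$ is at most $(1+\eta)^{|I|}$ times that of $\mathcal N(0,(1+\eta)\Sigma)$. Under the latter product law, apply Markov's inequality to $\exp\sum_iu(\omega_i,(z_{e,i})_e)$ and Jensen's inequality to the average over types. It follows that some neighborhood of $(\nu,\Sigma)$ contributes at most $e^{-a'n}$ to the integral, with $a'>a$.

The pairs arising from the $B_n$ lie in a compact set. If all their limit points had divergence greater than $a$, finitely many such neighborhoods would cover $B_n$ for large $n$. This contradicts the hypothesis. ∎

**Lemma B.2.** *Let $\mathsf W$ consist of the first $n$ columns of $J/\sqrt n$, and let $\operatorname{tr}_n=\frac1n\operatorname{tr}$. Fix $\ell$ and $\eta>0$. Outside an exponentially unlikely event, for all diagonal $D_1,\dots,D_\ell$ of norm at most one, the matrix $A=\mathsf WD_\ell\cdots\mathsf WD_1$ satisfies*
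$$\frac1n\sum_i\Big|(AA^\top)_{ii}-\prod_{k=1}^\ell\operatorname{tr}_nD_k^2\Big|\le\eta.$$

*Proof.* The left side is the supremum of
$$\operatorname{tr}_n(D_0AA^\top)-\operatorname{tr}_nD_0\prod_k\operatorname{tr}_nD_k^2$$
over diagonal $D_0$ of norm at most one. Fix all the diagonal matrices. In Wick's formula, only noncrossing pairings of $\mathsf W$ with $\mathsf W^\top$ contribute at leading order. The nested pairing is the only one, and it gives the subtracted term. So the mean is $O(1/n)$, uniformly in the $D_k$.

On $\{\|J\|_{\rm op}\le3\sqrt n\}$ the expression is $O(1/n)$-Lipschitz in $J$. Gaussian concentration for a bounded Lipschitz extension bounds the probability of a deviation $\eta/2$ on this set by $e^{-cn^2}$. A union bound over a net of $e^{O(n)}$ tuples of diagonal matrices finishes the proof. ∎

In the next lemma, trajectories may branch into independent continuations. Write $e^-$ for the predecessor of $e$, and call an index without predecessor a *root*. Given targets, call a law $\mu\otimes\mathcal N(0,\Sigma)$ *self-consistent* if all variances lie in $[\varepsilon^2,\varepsilon^2+\Gamma^2]$ and, for non-roots,
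$$\Sigma_{ee'}=\varepsilon^2\delta_{ee'}+f_{e^-}\cdot f_{e'^-},\tag{6}$$
with the features computed from that law. Put $q=\Gamma^2/(\Gamma^2+\varepsilon^2)<1$.

**Lemma B.3.**

*(i) In a self-consistent law, every non-root satisfies $\Sigma_{ee}=\varepsilon^2+\hat r_e^2$ and $|\pi(\hat\theta_e)-\theta(x_e)|<C_1\varepsilon$.*

*(ii) There is a function $M$ on pairs of periodic points of $\pi$ with the following property. In a self-consistent law, suppose that the $i$-th predecessors of $e$ and $e'$ are distinct non-roots for all $0\le i\le\ell$, and that their targets run along cycles of $\pi$. Then $|\Sigma_{ee'}-M(\hat\theta_e,\hat\theta_{e'})|\le C'q^\ell$.*

*(iii) Start finitely many cyclic trajectories, possibly branching, from independent $\mathcal N(0,\varepsilon^2I_n)$ roots that are independent of $J$. On any fixed time interval, their empirical law converges in probability to a self-consistent law.*

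*Proof.* (i) The range of $I-P$ involves only functions of the type. Therefore
$$r(x_e)^2\ge g^2\,\mathbb E\operatorname{Var}(\phi(x_e)\mid\omega)\ge r_0^2.$$
The cap $\Lambda$ is thus inactive and $|f_{e^-}|=\hat r_e$. Now apply (6) and (2).

(ii) Expand two features in Hermite polynomials of their Gaussian arguments, as in Daniely et al. (2016). The projection $P$ affects only the terms of degree zero. The inner product of the features is a power series in the correlation of the arguments. By Cauchy–Schwarz, the absolute values of its coefficients sum to at most the product of the two norms.

By (i) and (6), the next correlation is therefore a holomorphic function of the current one. This function depends only on the targets and maps the closed unit disc into the closed disc of radius $q$. By the Schwarz–Pick lemma it contracts the hyperbolic metric by the factor $q$. The smaller disc has finite hyperbolic diameter. Compositions along the cycles from the remote past thus converge at rate $q^\ell$ to a limit independent of the initial correlation. This limit defines $M$.

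(iii) The joint density has the form in Lemma B.1, with $h_e=0$ at the roots. The norms $\|z_e\|$ are bounded with probability tending to one. A limit law of divergence zero satisfies (6), and is unique by induction on time. If convergence failed, Lemma B.1 with $a=0$ would give a second such law. ∎

For indices whose targets run along cycles, let $\gamma^*$ be the Gaussian law obtained in (ii) as $\ell\to\infty$. Its variances are $\varepsilon^2+\hat r_e^2$ and its other covariances are $M(\hat\theta_e,\hat\theta_{e'})$. We will use three properties.

- **(P1)** The law $\gamma^*$ is unchanged by exchanging two indices with equal targets.
- **(P2)** If $\mathrm{emp}(z)\to\gamma^*$, then for $e\ne e'$ the limit of $f_e\cdot f_{e'}$ depends only on the two targets.
- **(P3)** If $\mathrm{emp}(z)\to\gamma^*$, then the hypothesis of (4) eventually holds at each index.

### B.3 Gaussian Stretches from Arbitrary Initial States

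The next lemma is the version of the mean-field prediction that we need.

**Lemma B.4.** *Run controlled trajectories from finitely many $J$-dependent states on $E_n$. Along a subsequence, there are events $E_n'\subset E_n$ of probability at least $e^{-o(n)}$ and deterministic times $\tau_n$, growing as slowly as we wish, with the following property. On $E_n'$, in any window of fixed length starting at $\tau_n$, the targets eventually run along fixed cycles with fixed phases, and the empirical law converges uniformly to $\gamma^*$.*

*Proof.* **Step 1: a limit law.** Conditionally on $E_n$, the empirical law of the entire trajectories, the targets and the factors $\lambda_e$ form a tight sequence of random elements. Take a subsequential limit in distribution and a point of its support, with empirical law $\nu$. Slowly shrinking neighborhoods of this point give events $E_n'$ of probability at least $e^{-o(n)}$ on which these quantities converge uniformly to it.

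Let $f_e\in\mathcal H$ be the features under $\nu$. Let $\gamma=\mu\otimes\mathcal N(0,\Sigma)$, where the roots are independent with variance $4\varepsilon^2$ and the other covariances are given by (6) for these features. By (5) and Lemma B.1, all finite marginals satisfy $\mathrm{KL}(\nu\|\gamma)\le C'$, with one constant for all time horizons. Hence
$$\nu\ll\gamma.$$

**Step 2: a recurrent weak limit.** The features lie in a ball of the separable space $\mathcal H$, which is weakly compact and metrizable. The two-sided limits of their time shifts form a nonempty compact shift-invariant set. This set carries an invariant probability measure.

Norm balls are weakly Borel, so Poincaré recurrence applies in the norm topology. We obtain $t_i\to\infty$ such that $f_{e+t_i}\rightharpoonup\bar f_e$ for all $e$, and
$$\liminf_{\tau\to\infty}\max_j|\bar f_{j,\tau}-\bar f_{j,0}|=0.\tag{7}$$
Refine the sequence so that the shifted targets, factors and covariances converge. We reuse the symbols $\hat\theta_e,\lambda_e$ for the limits and write $\Sigma^\infty$ for the limiting covariance. Arrange also that $z_{e+t_i}\rightharpoonup m_e$ in $L^2(\gamma)$. Under $\gamma$, the family $m$ is Gaussian with covariance $\bar f_{e-1}\cdot\bar f_{e'-1}$.

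Under $\gamma$, the differences $z_{e+t_i}-m_e$ are Gaussian, and their covariance tends to
$$V_{ee'}=\Sigma^\infty_{ee'}-\bar f_{e-1}\cdot\bar f_{e'-1}.$$
Their covariance with any fixed coordinate tends to zero. They are therefore asymptotically independent of the type and of any finite set of coordinates. By approximation in $L^1(\gamma)$, they are asymptotically independent of any fixed random variable. Since $\nu\ll\gamma$, this remains true under $\nu$, with the same limit $\mathcal N(0,V)$.

Write $v_e=V_{ee}$ and $\phi_v(u)=\mathbb E\phi(u+\sqrt vZ)$. Let $\psi_v$ be $\psi$ with $\phi$ replaced by $\phi_v$. The asymptotic independence gives
$$\bar f_e=h_e(m_e),\qquad h_e(m):=\lambda_eP\psi_{v_e}(\hat\alpha_e\cdot y+m).\tag{8}$$
The finite-rank operator $I-P$ sends weakly null sequences to norm-null sequences. So we also get
$$v_{e+1}=\varepsilon^2+\lambda_e^2g^2\,\mathbb E_\nu\operatorname{Var}_Z\phi(\hat\alpha_e\cdot y+m_e+\sqrt{v_e}Z).$$
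These equations are analogous to those of Mézard & Sakellariou (2011).

Gaussian integration by parts and Cauchy–Schwarz give $\operatorname{Var}\phi(u+\sqrt vZ)\ge v\phi_v'(u)^2$. With
$$\chi_e=\lambda_e^2g^2\,\mathbb E_\nu\phi_{v_e}'(\hat\alpha_e\cdot y+m_e)^2,$$
we obtain $v_{e+1}\ge\varepsilon^2+\chi_ev_e$. As $\varepsilon^2\le v_e\le\varepsilon^2+\Gamma^2$, it follows that $\chi_e\le qv_{e+1}/v_e$. Hence
$$\chi_e\chi_{e+1}\cdots\chi_{e+\ell-1}\le C'q^\ell.\tag{9}$$

**Step 3: $m$ is Gaussian under $\nu$ too.** We close the sequence $m$ into a loop and apply Lemma B.1, in the manner of a Kac–Rice count.

Let $\kappa=q^{1/4}$ and fix a small $s>0$. By (7), choose $\tau$ with $\kappa^\tau\le s$ and $|\bar f_{j,\tau}-\bar f_{j,0}|\le s^2$ for all $j$. Constants in this step do not depend on $s$ or $\tau$.

We first find, on $E_n'$, vectors $m_e^n\in\mathbb R^n$ for times $1,\dots,\tau+1$. Their empirical law will tend to the $\nu$-law of $(\omega,m)$, and they will satisfy
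$$\|m_e^n\|\le3\Gamma,\qquad\|m_{e+1}^n-Jh_e(m_e^n)\|\to0,\qquad\|m_{j,\tau+1}^n-m_{j,1}^n\|\le3s^2+o(1).\tag{10}$$
By the Banach–Saks theorem, after passing to a subsequence, the averages of $f_{e+t_i}$ and $z_{e+t_i}$ over $i\le k$ converge in $\mathcal H$ and $L^2(\gamma)$ respectively. The latter then also converge in $\nu$-probability.

Define $m_{e+1}^n$ as $J$ applied to the corresponding average of finite-$n$ features. It differs from the average of the $z_{e+1+t_i}$ by averaged noise, of norm at most $2\varepsilon/\sqrt k$ outside an exponentially unlikely event. Let $k$ grow slowly with $n$. Continuity of inner products in the empirical law, together with (8), gives the required limit law and (10).

For $e=(j,t)$ with $1\le t\le\tau$, put $s_t=s\kappa^t$. Make the indices cyclic by declaring $(j,1)^-=(j,\tau)$, and set
$$w_J(u)=\prod_e\rho_{s_t}\big(u_e-Jh_{e^-}(u_{e^-})\big).$$
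We bound its integral near $m^n$ from below. Let $D_e=\lambda_eg\operatorname{diag}\phi_{v_e}'(Y\hat\alpha_e+m_e^n)$, so that $\operatorname{tr}_nD_e^2\to\chi_e$. With fresh standard Gaussian vectors $\zeta_e$, define
$$\delta_{j,1}=s_1\zeta_{j,1},\qquad\delta_{e+1}=\mathsf WD_e\delta_e+s_{t+1}\zeta_{e+1},\qquad u=m^n+\delta.$$
The density of $u$ is $\prod_e\rho_{s_t}(s_t\zeta_e)$.

By Lemma B.2 and (9), the coordinate variances of $\delta_e$ are within $o(1)$, in mean absolute value, of a common number bounded by
$$C'\sum_{i\le t}s_i^2q^{t-i}\le C's_t^2.$$
Taking expectations over $\zeta$, we obtain
$$\mathbb E\|\delta_e\|^2\le C's_t^2+o(1),\qquad\mathbb E\big\|\min(\delta_e^2,|\delta_e|)\big\|^2\le C's_t^4+o(1).\tag{11}$$

Put $R_e=u_e-Jh_{e^-}(u_{e^-})-s_t\zeta_e$. We claim that
$$\mathbb E\|R_e\|^2\le C's_t^4+o(1).$$
For $t\ge2$, use (10) and expand $h_{e^-}$ to first order. The linear term cancels, except for the contribution of $I-P$. This contribution is $o(1)$, because $I-P$ has rank $d$ and $\delta_{e^-}$ has covariance of bounded operator norm. The Taylor remainder of $\phi_v$ is at most $C'\min(\delta^2,|\delta|)$, so (11) applies. For $t=1$, (10) gives $\|R_{j,1}\|\le3s^2+C'\|\delta_{j,\tau}\|+o(1)$, and $s_\tau\le s^2$. This proves the claim.

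The logarithm of the ratio of $w_J(u)$ to the density of $u$ has absolute value at most
$$n\sum_e\Big(\frac{\|\zeta_e\|\|R_e\|}{s_t}+\frac{\|R_e\|^2}{2s_t^2}\Big).$$
Its mean is at most $C'n\sum_ts_t+o(n)\le C'sn+o(n)$. By Markov's inequality, with probability at least $\frac12$ this quantity is at most $C'sn$ and also $\sum_e\|\delta_e\|^2<C's^2$. Therefore, on $E_n'$,
$$\int_{\sum_e\|u_e-m_e^n\|^2<C's^2}w_J(u)\,du\ge\tfrac12e^{-C'sn}.$$

Apply Lemma B.1 to the union of these balls over all outcomes in $E_n'$. It gives a pair $(\nu_s,\Sigma_s)$ of divergence at most $C's$. On any fixed set of indices, as $s\to0$, the law $\nu_s$ tends to the $\nu$-law of $(\omega,m)$, and $(\Sigma_s)_{ee'}$ tends to $\bar f_{e-1}\cdot\bar f_{e'-1}$. By Pinsker's inequality, $(m_{j,t})_{t\ge1}$ is centered Gaussian under $\nu$ with this covariance, and independent of $\omega$.

**Step 4: the targets become cyclic.** By Steps 2 and 3, the $\nu$-laws of the shifted trajectories at times $t\ge1$ converge to $\mu\otimes\mathcal N(0,\Sigma^\infty)$. This law is self-consistent, because feature inner products are continuous in the law.

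The strict inequality in Lemma B.3(i) shows that the limiting targets follow $\pi$ from time $2$ onward. They reach cycles within $|G|$ further steps. Shift further by large multiples of the common period. By Lemma B.3(ii), the resulting laws tend to $\gamma^*$. A diagonal choice of $\tau_n$ finishes the proof. ∎

### B.4 Paths That Avoid an Exchange

Take an auxiliary Gaussian matrix $J^\circ$, conditioned on $\|J^\circ\|_{\rm op}\le3\sqrt n$. Run two cyclic trajectories $z_{1,t}^\circ,z_{2,t}^\circ$ with identical targets. Start them as in Lemma B.3(iii), at a time that tends to $-\infty$ sufficiently slowly. On every fixed window their empirical law tends to $\gamma^*$ in probability. Put
$$w_t=f_{1,t}^\circ-f_{2,t}^\circ.$$

A *bridge* over a time interval is a fresh sample $z^b$ of the first trajectory on that interval, drawn from its conditional law given $J^\circ$ and the two endpoint values. Its features are written $f_s^b$. By the Markov property, substituting independent bridges over any set of nonoverlapping intervals preserves the joint law of $J^\circ$ and both trajectories.

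**Lemma B.5.** *For every $\eta>0$ there is $L$ such that, for each fixed interval $[s_0,s_0+L]$ and all large $n$, some deterministic interior time $t$ satisfies*
$$\mathbb E\max_{s_0\le s<s_0+L}|f_s^b\cdot w_t|\le\eta.$$

*Proof.* Relabel time so that $s_0=0$, and let $L=m\ell+1$. Let $\mathcal F_t$ be generated by $J^\circ$ and both trajectories up to time $t$.

Given $\mathcal F_0$, the bridge depends on the trajectories only through $z_{1,L}^\circ$. This vector is $J^\circ f_{1,L-1}^\circ$, of norm at most $3\Gamma$, plus independent Gaussian noise. So the conditional mutual information between the bridge and the trajectories on $[1,L-1]$ is at most
$$\tfrac n2\log(1+9\Gamma^2/\varepsilon^2)=C'n.$$
Split $[1,L-1]$ into $m$ blocks of length $\ell$. By the chain rule, some block, ending at a time $t$, has mutual information at most $C'n/m$ with the bridge, given $\mathcal F_{t-\ell}$.

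Let $\bar w=\mathbb E[w_t\mid\mathcal F_{t-\ell}]$. Then $\mathbb E|\bar w|^2=\mathbb E\,w_t\cdot w_t'$, where $w_t'$ comes from independent continuations of both trajectories after time $t-\ell$. This is an alternating sum of four feature inner products. By Lemma B.3, all four are within $C'q^\ell+o(1)$ of the same number. Fix $\ell$ so that $\mathbb E|\bar w|\le\eta/(2\Gamma)$ for large $n$.

Given $\mathcal F_{t-\ell}$, the vector $w_t$ is a Lipschitz function of the noise in the block, with constant $O_\ell(n^{-1/2})$. Put
$$X=\max_s|f_s^b\cdot(w_t-\bar w)|.$$
If the bridge were conditionally independent of the block, Gaussian concentration would give $\mathbb Ee^{uX}\le2Le^{A_\ell u^2/n}$ for $u>0$, with $A_\ell$ independent of $m$ and $n$. As in Russo & Zou (2016), the Donsker–Varadhan inequality then gives, under the true law,
$$u\,\mathbb EX\le C'n/m+\log(2L)+A_\ell u^2/n.$$
Taking $u=n/\sqrt m$ yields $\mathbb EX\le(C'+A_\ell)/\sqrt m+o(1)$. Choose $m$ so that this is below $\eta/2$. ∎

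### B.5 Proof of Theorem 4.1

Apply Lemma B.4 to the $N+1$ states of the standing assumption. We may assume that all noise vectors used below have norm at most $2$ on $E_n'$, and that the windows end before time $T_n-2$.

Since $\pi$ has $N$ cycles, two trajectories follow the same cycle. Shift one by a bounded number of steps to align the phases. Relabel time so that both windows start at $0$. We will connect these two trajectories by a chain.

**Step 1: exchanges.** Take the auxiliary pair of Appx. B.4 with the same targets. Choose $L$ by Lemma B.5 with
$$\eta=\frac{\varepsilon^3}{8(6\Gamma+4)}.$$
Sample bridges over the $k$ intervals $[(i-1)L,iL]$, where $k$ is fixed in Step 4. Let $t_i$ be the time that the lemma provides in interval $i$. Let $T_1\ge kL$ be a multiple of the period. Write $z$ and $z^\circ$ for the given and auxiliary pairs on $[0,2T_1]$.

Form $\tilde z$ from $z^\circ$ by exchanging the futures of the two trajectories after each time $t_i$. This resembles the edge switchings used for random graphs (McKay & Wormald, 1990). By (P1), $\mathrm{emp}(\tilde z)\to\gamma^*$. Each bridge starts on one trajectory of $\tilde z$ and ends on the other.

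**Step 2: the weights given a window.** Consider the reference law in which $J$ is standard Gaussian and two cyclic trajectories start at time $0$ from independent $\mathcal N(0,4\varepsilon^2I_n)$ vectors.

Let $\Phi$ have the features $f_e$ as columns, and let $Z_+$ have their successors $z_{e+1}$ as columns. Under the reference law, the conditional law of $J$ given $z$ is a Gaussian regression posterior with covariance $\preceq I$. It is the law of
$$\mathcal J(z)=J_0+(Z_+-J_0\Phi-\varepsilon\Xi)(\Phi^\top\Phi+\varepsilon^2I)^{-1}\Phi^\top,\tag{12}$$
where $J_0$ and $\Xi$ are independent standard Gaussian matrices.

Apply (5) to the two vectors at time $0$. Conditionally on $E_n'$, the law of $(J,z)$ has density at most $e^{C'n}$ with respect to the reference law, for large $n$. The same holds for $(J^\circ,z^\circ)$. The constant $C'$ does not depend on the length of the window.

The chain rule for relative entropy and Talagrand's inequality, applied conditionally on the window, give couplings with
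$$\mathbb E|J-\mathcal J(z)|_F^2\le C'n,\qquad\mathbb E|J^\circ-\mathcal J(z^\circ)|_F^2\le C'n,\tag{13}$$
where $|\cdot|_F$ is the Frobenius norm.

**Step 3: matching the windows.** Sample $z$ conditionally on $E_n'$, and sample $z^\circ$ independently. The empirical laws of $z$ and $\tilde z$ have the same type frequencies and the same limit. Optimal matching within each type gives a permutation of the units after which
$$\max_e\|z_e-\tilde z_e\|_*\to0\quad\text{in probability}.$$

Apply this permutation to all auxiliary objects, including the rows and first $n$ columns of $J^\circ$. It fixes the data and preserves the reference law, so all properties above remain valid. Use the same $J_0$ and $\Xi$ in (12) for $z$, $\tilde z$ and $z^\circ$, matching columns by their features. Then sample $J$ and $J^\circ$ from the couplings (13), and the bridges from their conditional laws. Below, $o(1)$ denotes convergence to zero in probability.

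Features are Lipschitz for $\|\cdot\|_*$, and the inverse in (12) has norm at most $\varepsilon^{-2}$. Hence, uniformly for $|u|\le2\Gamma$,
$$\|(\mathcal J(z)-\mathcal J(\tilde z))u\|_*=o(1).\tag{14}$$

The windows $\tilde z$ and $z^\circ$ have the same matrix $\Phi$. Their matrices $Z_+$ differ by exchanging the columns $(1,t_i)$ and $(2,t_i)$ for each $i$. By (P1), the limit of $\Phi^\top\Phi+\varepsilon^2I$ commutes with each of these transpositions. So the difference of the two coordinate vectors is an eigenvector of this limit, with an eigenvalue $v_i\ge\varepsilon^2$. Formula (12) gives
$$(\mathcal J(\tilde z)-\mathcal J(z^\circ))u=-\sum_{i=1}^k\frac{w_{t_i}\cdot u}{v_i}\big(z_{1,t_i+1}^\circ-z_{2,t_i+1}^\circ\big)+o(1).\tag{15}$$
Each vector in parentheses has norm at most $6\Gamma+4$, with probability tending to one.

**Step 4: one bridge survives.** For $0\le s<kL$, put
$$u_s=f_s^b-f_{2,s+T_1}^\circ.$$
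The two features in $u_s$ have the same target. Substituting all bridges and using (P2) shows that the $u_s$ are asymptotically pairwise orthogonal.

Substituting only the bridge that contains $s$ shows that $w_{t_i}\cdot u_s=o(1)$ for every other interval $i$. For the interval that contains $s$, we have $w_{t_i}\cdot u_s=w_{t_i}\cdot f_s^b+o(1)$.

Call interval $i$ *good* if
$$(6\Gamma+4)\,\varepsilon^{-2}\max_s|w_{t_i}\cdot f_s^b|\le\varepsilon,$$
the maximum being over its bridge. Each interval fails to be good with probability at most $\frac18$. So with probability at least $\frac34$, at least half of the intervals are good. For $s$ in a good interval, (15) with $u=u_s$ has norm at most $\varepsilon+o(1)$.

Next let $\Delta=(J-\mathcal J(z))-(J^\circ-\mathcal J(z^\circ))$. The $u_s$ are asymptotically orthogonal and have norm at most $2\Gamma$. So, with probability tending to one,
$$\sum_s\|\Delta u_s\|^2\le5\Gamma^2|\Delta|_F^2/n.$$
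By (13), with probability at least $\frac34-o(1)$, at most $C'$ indices $s$ have $\|\Delta u_s\|>\varepsilon$. This constant does not depend on $k$. Fix $k>2C'$. Then, with probability at least $\frac12-o(1)$, some good interval contains no such index. On that interval, (14) and (15) give
$$\|(J-J^\circ)u_s\|_*\le2\varepsilon+o(1).$$

No exchange occurs at time $s+T_1$. Both $J$ and $J^\circ$ therefore send $f_{2,s+T_1}^\circ$ to within $2\varepsilon+o(1)$ of $z_{2,s+T_1+1}^\circ$ in $\|\cdot\|_*$. Also $\|z_{s+1}^b-J^\circ f_s^b\|\le2\varepsilon$ with probability tending to one, because the bridge has the law of a trajectory. Adding these errors gives
$$\|z_{s+1}^b-Jf_s^b\|_*\le8\varepsilon+o(1)$$
throughout the interval.

By (P3) and (4), the states $Y\hat\alpha_s+z_s^b$ form a $C\varepsilon$-chain of the given network $F$ in the truncated norm. This chain starts within $o(1)$ of one of our two controlled trajectories and ends within $o(1)$ of the other.

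With positive probability on $E_n'$, the two initial states therefore $(C\varepsilon,T_n)$-merge. Here $C$ comes only from (4), the last display, the rounding and the Lipschitz constant of $F$, so it does not depend on $\varepsilon$. This contradicts the definition of $E_n$. Since $N\le N_\varepsilon(\Theta)\le|G|$, the theorem follows. ∎

### B.6 Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** We may assume $\varepsilon\le1$. For $d=0$, the reduced map converges uniformly on $[0,\Gamma]$ to
$$\Theta_\infty(r)=\big(\beta^2+g^2\,\mathbb E\phi(rZ)^2\big)^{1/2}.$$
By hypothesis, $\Theta_\infty$ is nondecreasing and $\Theta_\infty(r)/r$ is nonincreasing.

Let $h=\min(\Theta_\infty+\varepsilon/2,\Gamma)$. This map is continuous and nondecreasing, $h(0)>0$, and $h(r)/r$ is strictly decreasing. So it has a unique fixed point $r_*$, and all its orbits converge to $r_*$.

For large $n$, these orbits are $\frac34\varepsilon$-chains of $\Theta$. Every $\varepsilon$-trap of $\Theta$ therefore contains $r_*$, and $N_\varepsilon(\Theta)=1$. Apply Theorem 4.1 and replace $\varepsilon$ by $\varepsilon/C$. ∎

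**Proof of Theorem 4.3.** Assume $\varepsilon\le1$, and include $p_i$ in the type of unit $i$. Suppose that, on events $E_n$ of probability at least $e^{-o(n)}$, some state starts no $C\varepsilon$-chain of length at most $n$ ending in $p^\perp$. This is again an open condition, so the state can be chosen measurably. Apply Lemma B.4 to its controlled trajectory.

At time $\tau_n$, the coordinates of $z$ are asymptotically centered and independent of the type. As $\|z\|$ is bounded, the inner product of $z$ with the rounded vector $p$ tends to zero. Also $\langle p,y^a\rangle=0$ before rounding. Hence $x=Y\hat\alpha+z$ satisfies $|\langle p,x\rangle|\le C\varepsilon$.

Changing the last perturbation by at most $C\varepsilon$ puts the endpoint in $p^\perp$, a contradiction. So, outside an exponentially unlikely event, every $C\varepsilon$-trap meets $p^\perp$. Replace $\varepsilon$ by $\varepsilon/C$. ∎
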